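\documentclass{llncs}
\usepackage{amssymb,mathtools}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\QED}{\hfill$\blacksquare$}

\begin{document}
\pagestyle{plain}
\title{A Two-Step Proof for Chemical Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Why can a reaction network at equilibrium sample from a Boltzmann machine? How much reaction network theory does the answer need? Poole et al.\ proved that their edge species network is such a sampler by appealing to the product-form theorem, substituting conservation laws, and comparing partition functions. We prove the same theorem in two steps: list the reactions that can fire, and read off one ratio of rate constants. The only other ingredient is a textbook fact about finite Markov chains, whose proof we include. The argument also identifies the dynamics at finite times and covers clamping. We close with a short derivation of the accompanying learning rule.
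\end{abstract}

\section{Introduction}

When molecules are few, reactions fire at random, and a well-designed chemical reaction network (CRN) can turn this randomness into samples from a useful distribution. Poole et al.~\cite{Poole2017} showed that the distribution can be that of any Boltzmann machine (BM)~\cite{Ackley1985}, even if the CRN is required to be detailed balanced and so consumes no fuel. Their construction is the edge species chemical Boltzmann machine (ECBM). Its correctness, Theorem~3 of~\cite{Poole2017}, is the central result of that paper.

The original proof rests on the theorem that detailed balanced CRNs have stationary distributions of product-Poisson form~\cite{Whittle1986,Anderson2010}. Later accounts of the ECBM take the same view~\cite{Poole2022,Poole2023}, and we know of no other proof in the literature. The product form is also the tool used by Cappelletti et al.~\cite{Cappelletti2020}, who realize every finitely supported distribution with a different network that has one auxiliary species per point of the support.

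To apply the product form one must know which states are reachable, and to know that one must find out which reactions can fire. We observe that for the ECBM this preliminary task already settles the theorem. The edge species never block a transition and never add one, so the network flips one bit at a time at rates equal to its rate constants. What remains is the classical flux check for single-spin dynamics~\cite{Glauber1963,Kelly1979}. The closest precedent is in Section~3.2 of~\cite{Poole2017}, where that check is made for a fuel-driven network without edge species. Our contribution is to show that the equilibrium network needs nothing more.

\section{Relevant Background}

\subsection{Boltzmann Machines (BMs):}

Take a simple graph on the nodes $1,\dots,N$, and let $\Nb(i)$ be the set of neighbors of $i$. A \textbf{Boltzmann machine} assigns a real \textbf{bias} $\theta_i$ to each node and a real \textbf{weight} $w_{ij}=w_{ji}$ to each edge. Its distribution on $\{0,1\}^N$ is
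\begin{equation}\label{eq:bm}
P(x)\ \propto\ \exp\Big(\sum_i\theta_ix_i+\sum_{ij}w_{ij}x_ix_j\Big),
\end{equation}
where $\sum_{ij}$ counts each edge once. We write $x^{(i)}$ for $x$ with bit $i$ flipped.

\subsection{Chemical Reaction Networks (CRNs):}

A \textbf{state} of a CRN with species $S_1,\dots,S_M$ is a vector $s$ of counts, also written as the formal sum $\sum_l s_lS_l$. A \textbf{reaction} $\mu\to\nu$ with rate constant $k>0$ is \textbf{enabled} in $s$ if $s\ge\mu$ in every coordinate. It then takes $s$ to $s-\mu+\nu$ at rate $k\prod_l s_l!/(s_l-\mu_l)!$. In particular, if no count exceeds $1$, an enabled reaction fires at rate $k$. The \textbf{reachability class} of a state consists of all states to which some sequence of enabled reactions leads.

\subsection{Detailed Balance:}

A CRN is \textbf{detailed balanced} with species energies $G[S_l]$ if its reactions come in pairs $\mu\rightleftharpoons\nu$ whose forward and backward rate constants satisfy
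\begin{equation}\label{eq:db}
k^+/k^-=\exp\Big(\sum_l(\mu_l-\nu_l)\,G[S_l]\Big).
\end{equation}
We will use the following standard fact about Markov chains (see, e.g.,~\cite{Kelly1979}), on which the product-form route also depends. A proof is in the appendix.

\begin{lemma}\label{lem:flux}
Suppose that every state of a finite continuous-time Markov chain can be reached from every other, and that a distribution $P$ and the transition rates $R$ satisfy $P(x)R_{x\to y}=P(y)R_{y\to x}$ for all $x\ne y$. Then $P$ is the only stationary distribution, and the chain converges to it from every initial state.
\end{lemma}

\section{Exact Construction and Theorem}

\subsection{The Edge Species Network (ECBM):}

We recall the construction of~\cite{Poole2017}, writing $0$ for OFF and $1$ for ON. Each node $i$ has species $X_i^0,X_i^1$ with energies $0,-\theta_i$. Each edge $ij$ has species $W_{ij}^0,W_{ij}^1$ with energies $0,-w_{ij}$, and $W_{ji}^a$ means $W_{ij}^a$. A state is \textbf{valid} if it has one molecule for each node and each edge, and an edge is ON exactly when both of its ends are. In other words, the valid states are
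\begin{equation}\label{eq:F}
\F(x)=\sum_iX_i^{x_i}+\sum_{ij}W_{ij}^{x_ix_j},\qquad x\in\{0,1\}^N.
\end{equation}
The map $\F$ is one-to-one, since the node species display $x$.

For every node $i$ and every pattern $\alpha\in\{0,1\}^{\Nb(i)}$ there is one pair of reactions,
\begin{equation}\label{eq:rxn}
C_{i,\alpha}^0\xrightleftharpoons[k^-_{i,\alpha}]{k^+_{i,\alpha}}C_{i,\alpha}^1,
\qquad\text{where}\quad
C_{i,\alpha}^a=X_i^a+\sum_{j\in\Nb(i)}X_j^{\alpha_j}+\sum_{j:\,\alpha_j=1}W_{ij}^a .
\end{equation}
The rate constants are any positive numbers obeying~(\ref{eq:db}), which here reads
\begin{equation}\label{eq:ratio}
k^+_{i,\alpha}/k^-_{i,\alpha}=\exp\Big(\theta_i+\sum_{j\in\Nb(i)}w_{ij}\alpha_j\Big).
\end{equation}

\begin{theorem}[Theorem 3 of Poole et al.]\label{thm:main}
Start the ECBM of any BM in any valid state. Its reachability class is the set of all valid states. On this class it has a unique stationary distribution $\pi$, to which it converges, and
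\[
\pi(\F(x))=P(x)\qquad\text{for all }x\in\{0,1\}^N.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: in $\F(x)$, each node $i$ has exactly one enabled reaction, and it leads to $\F(x^{(i)})$.}
The node species of $C_{i,\alpha}^a$ are present exactly when $a=x_i$ and $\alpha=x|_{\Nb(i)}$. Its edge species are then present too, because $x_ix_j=x_i$ when $x_j=1$. Firing this reaction flips $X_i$ and those $W_{ij}$ with $x_j=1$, which are precisely the terms of~(\ref{eq:F}) that change when $x_i$ is flipped. So $\F$ identifies the ECBM with a chain on $\{0,1\}^N$ whose transitions are all the single-bit flips, and these connect any two states.

\emph{Step 2: each flip is balanced.}
No count exceeds $1$, so rates equal rate constants. For $x_i=0$ and $\alpha=x|_{\Nb(i)}$, equations~(\ref{eq:ratio}) and~(\ref{eq:bm}) give
\begin{equation}\label{eq:balance}
\frac{R_{x\to x^{(i)}}}{R_{x^{(i)}\to x}}
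=\frac{k^+_{i,\alpha}}{k^-_{i,\alpha}}
=\exp\Big(\theta_i+\sum_{j\in\Nb(i)}w_{ij}x_j\Big)
=\frac{P(x^{(i)})}{P(x)} .
\end{equation}
Lemma~\ref{lem:flux} now applies. \QED
\end{proof}

\subsection{Dynamics and Clamping:}

Step~1 describes the whole trajectory of the network as well as its limit. For example, if we scale each pair so that $k^+_{i,\alpha}+k^-_{i,\alpha}=1$, then by~(\ref{eq:balance}) the two constants are the conditional probabilities of $x_i=1$ and $x_i=0$ given the other bits. The ECBM is then exactly the continuous-time Gibbs sampler of the BM.

To \textbf{clamp} a set of species is to delete every reaction that changes the count of one of them.

\begin{corollary}
Start the ECBM in $\F(x)$ and clamp the node species of a set $U$ of nodes. The node values converge in distribution to $P$ conditioned on agreeing with $x$ on $U$.
\end{corollary}

\begin{proof}
The deleted reactions are those of the nodes in $U$. The remaining flips preserve and connect the set $\{y: y|_U=x|_U\}$, and conditioning on this set leaves their ratios in~(\ref{eq:balance}) unchanged. Apply Lemma~\ref{lem:flux}. \QED
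\end{proof}

\section{Learning Rule for Detailed Balanced CRNs}

Poole et al.\ also derive a learning rule for general detailed balanced CRNs. It plays no part in Theorem~\ref{thm:main}, but it too has a short proof. The method, writing a log-likelihood as a difference of two log-normalizers, is standard for exponential families with missing data~\cite{Dempster1977}.

Put $g_l=G[S_l]$. For this section only, we use the product form~\cite{Whittle1986,Anderson2010,Anderson2018}: a detailed balanced CRN is non-explosive, and its unique stationary distribution on a reachability class $\Omega$ is $\pi(s)\propto\prod_l\e^{-g_ls_l}/s_l!$.

Split each state as $s=(v,h)$, with $v$ \textbf{visible} and $h$ \textbf{hidden}, and let $\pi_V$ be the marginal of $\pi$ on $v$. Given a target distribution $Q$ on the visible states that occur in $\Omega$, set
\[
\pi_Q(v,h)=Q(v)\,\pi(h\mid v),\qquad D=\sum_vQ(v)\log\frac{Q(v)}{\pi_V(v)} .
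\]
Clamping the visible species deletes reactions in pairs, so the clamped CRN is detailed balanced with the same energies. If it can still reach every state of $\Omega$ with the given $v$, as~\cite{Poole2017} assumes, its stationary distribution is therefore $\pi(\cdot\mid v)$. That assumption allows $\pi_Q$ to be sampled by clamping. The formula below holds without it.

\begin{theorem}[Theorem 4 of Poole et al.]
Wherever $D$ is finite,
\[
\partial D/\partial g_l=\langle s_l\rangle_{\pi_Q}-\langle s_l\rangle_\pi ,
\]
where $\langle\cdot\rangle$ denotes expectation.
\end{theorem}

\begin{proof}
Let $K(t)=\log\langle\e^{-ts_l}\rangle_\pi$ and $K_v(t)=\log\langle\e^{-ts_l}\rangle_{\pi(\cdot\mid v)}$. Raising $g_l$ by $t$ multiplies $\pi(s)$ by $\e^{-ts_l-K(t)}$, and hence multiplies $\pi_V(v)$ by $\e^{K_v(t)-K(t)}$. The divergence becomes
\begin{equation}\label{eq:tilt}
D(t)=D(0)+K(t)-\sum_vQ(v)K_v(t).
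\end{equation}
Differentiate at $t=0$, using $K'(0)=-\langle s_l\rangle_\pi$ and $K_v'(0)=-\langle s_l\rangle_{\pi(\cdot\mid v)}$.

For infinite $\Omega$ the differentiation is justified as follows. The factorials in $\pi$ make $K$ and $K_v$ finite and smooth on $\mathbb{R}$. Each $K_v$ is convex, nonincreasing and zero at $0$, so $|K_v(t)/t|\le K_v(-1)$ for $0<|t|\le1$. Since $D(-1)\ge0$, equation~(\ref{eq:tilt}) gives $\sum_vQ(v)K_v(-1)\le D(0)+K(-1)<\infty$, and dominated convergence applies. \QED
\end{proof}

The statement in the arXiv version of~\cite{Poole2017} has the opposite sign. This is a misprint, as the last line of the proof there agrees with the formula above.

\section{Discussion}

Theorem~\ref{thm:main} concerns the same network as the original theorem, with arbitrary graph, weights, biases, admissible rate constants and valid initial state. Table~\ref{tab:compare} compares the two proofs.

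\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Ingredient} & \textbf{Original proof} & \textbf{This proof}\\
\hline
Valid states stay valid & asserted & Step 1\\
Every valid state is reachable & asserted & Step 1\\
Balance of fluxes & via the product-form theorem & equation (\ref{eq:balance})\\
Substitution into the Poisson weights & used & not needed\\
Comparison of partition functions & used & not needed\\
Markov chain fact (Lemma~\ref{lem:flux}) & background & proved below\\
\hline
\end{tabular}
\smallskip
\caption{What each proof of Theorem~\ref{thm:main} requires.}
\label{tab:compare}
\end{table}

The original proof is already brief on the page, so the saving lies in the number of steps and in what they depend on. Checking its first two assertions amounts to our Step~1. Once that is done, a single ratio replaces the product-form theorem, the substitution and the partition functions.

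The argument also shows which features of the construction matter. Mass action enters only through the rule that a reaction among single molecules fires at its rate constant. Step~1 does not use~(\ref{eq:ratio}), so the ECBM remains a single-flip chain for any positive rate constants. The edge species have no effect on that chain beyond its rates. Their purpose is to let the ratios~(\ref{eq:ratio}) arise from species energies, so that the sampler needs no fuel.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:flux}:}

We use Doeblin's classical contraction argument. Let $n$ be the number of states, and let $L$ be the matrix with off-diagonal entries $R_{x\to y}$ and zero row sums. The distribution at time $t$ is $p_t=p_0\e^{tL}$. Summing the hypothesis over $x\ne y$ gives $PL=0$, so $P$ is stationary.

For large $c$ the matrix $L+cI$ is nonnegative, so $\e^{tL}=\e^{-ct}\sum_m t^m(L+cI)^m/m!$ is nonnegative, with row sums $1$. Since all states communicate, every entry of $\e^{L}$ exceeds some $\delta>0$. Subtracting $\delta$ from every entry leaves a nonnegative matrix $T$ with row sums $1-n\delta$. The entries of $p_t-P$ sum to zero, so $p_{t+1}-P=(p_t-P)T$. Hence
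\[
\lVert p_t-P\rVert_1\le2(1-n\delta)^{\lfloor t\rfloor}\longrightarrow0 .
\]
This holds for every initial distribution, so no other distribution is stationary. \QED

\end{document}
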